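\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}

\title{Computing Hamilton--Jacobi equations beyond caustics without the
curse of dimensionality via adaptive density coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that viscosity solutions of first order Hamilton--Jacobi equations
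with nonconvex, semi-superharmonic data can be computed after characteristics
cross, with a number of evaluations of the data that does not depend on the
dimension. For $H=\frac12|p|^2+V(x)$, the dimension is replaced by a number
$\Lambda$ built from one-sided bounds on the Laplacians of the data. A
randomized scheme attains accuracy $\eps$ outside a set of probability
$\delta$ with $(e^{\Lambda}\delta^{-1}\log\frac1\eps)^{O(1)}$ evaluations of a
discretized action and its gradient. In high dimension every algorithm needs
$(e^\Lambda\delta^{-1})^{\Omega(1)}$ evaluations. In particular, uniform
accuracy costs exponentially more than density-weighted accuracy. For general,
possibly nonconvex Hamiltonians satisfying a trace norm bound, the same
strategy finds all characteristics through any given point, at an average cost
that is independent of the dimension and polylogarithmic in $1/\eps$.
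\end{abstract}

\noindent\textbf{Key words.} Hamilton--Jacobi PDE, viscosity solution, high
dimension, caustics, density coupling, oracle complexity

\smallskip
\noindent\textbf{MSC codes.} 65M75, 65Y20, 49L25, 65C05

\section{Introduction}

This paper studies the cost of computing the viscosity solution of
\begin{equation}\label{HJ}
\partial_tu(x,t)+H(x,\nabla u(x,t))=0,\qquad u(x,0)=g(x),\qquad x\in\R^d,
\end{equation}
when $d$ is large, at a time $T$ by which characteristics may have crossed.
For $H$ convex in $p$, the solution is the value function of a deterministic
control problem, and crossing means that several extremal paths compete. Grid
methods select the right one at a cost exponential in $d$.

Several approaches avoid grids. The Hopf formula reduces \eqref{HJ} to convex
optimization when $g$ and $H=H(p)$ are convex \cite{DO}. Its extension to
general data \cite{CDOY} leads to nonconvex problems. Max-plus methods treat
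maxima of linear-quadratic Hamiltonians \cite{Mc}. Multilevel Picard methods
have polynomial cost for semilinear heat equations, but rely on the diffusion
\cite{HJK}.

Two methods are closer to ours. Park and Osher \cite{PO} solve for the foot of
the characteristic by a fixed point iteration, which needs $O(\log\frac1\eps)$
steps as long as it is a contraction. After characteristics cross they use
random restarts, with a guarantee as the number of restarts tends to infinity.
Osher, Heaton and Wu Fung \cite{OHF} add viscosity and evaluate the Cole--Hopf
formula by Monte Carlo. The sample size in the analysis of this estimator
\cite{DCF} is exponential in the inverse viscosity.

Our starting point is the density coupling scheme of Cui, Liu and Zhou
\cite{CLZ}. They draw initial points from a density $\rho_0$, follow the
characteristics, and fit the momenta by regression. Their estimate controls a
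residual weighted by the transported density. Beyond caustics the regression
averages the branches, and its result is not the viscosity solution. They ask
whether the scheme can be modified to compute the viscosity solution, and how
to choose $\rho_0$ so that the particles arrive where the solution is wanted.
We answer both questions, with bounds on the cost.

There are two difficulties. First, a Gaussian with variance $s$ lives at
distance $\sqrt{ds}$ from its center, so no sample is close to the desired
characteristic. Second, the number of plausible branches may multiply at each
refinement. We address them by repeating the following steps.
\begin{enumerate}
\item Take as coupling density a mixture of Gaussians of variance $s$,
centered at the current candidates.
\item Thin the samples using a weight whose total mass is bounded on average
over the target point $x$. This bound comes from a continuity equation.
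\item Apply the fixed point map of the characteristic problem once to each
survivor, and halve $s$.
\end{enumerate}
The map in step 3 need not be a contraction. Nevertheless it sends a
dimension-independent fraction of the Gaussian cloud to within $O(\sqrt s)$ of
the desired fixed point.

We obtain three results.
(i) Let $H=\frac12|p|^2+V$ with Lipschitz data, $\Delta g\le\Lambda_g$ and
$-\Delta V\le\Lambda_V$, and put $\Lambda=T\Lambda_g+T^2\Lambda_V/2$. For
periodic data, Theorem~\ref{thm:main} computes $u(x,T)$ to accuracy $\eps$, for
all but a fraction $\delta$ of the points $x$, with
$(e^\Lambda\delta^{-1}\log\frac1\eps)^{O(1)}$ evaluations of an action with
$O(1/\eps)$ time steps. It also covers two families of densities on $\R^d$. No
other bound on second derivatives enters the cost. Mean square accuracy
therefore costs $d\cdot\mathrm{poly}(e^\Lambda/\eps)$ operations.
(ii) For general Hamiltonians under a trace norm bound,
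Theorem~\ref{thm:all} finds every branch of the multivalued solution at every
point. Its cost is controlled by the coupled density at that point.
(iii) Theorem~\ref{thm:lower} shows that the polynomial dependence on
$e^\Lambda$ and on $1/\delta$ in (i) is necessary. Thus, for fixed small $\eps$
and $\delta$, the problem has complexity polynomial in $d$ exactly when
$\Lambda=O(\log d)$. For $\delta=0$ it needs $c\,2^d$ queries already when
$\Lambda=1$, so the density weighting advocated in \cite{CLZ} cannot be
avoided.

To our knowledge, these are the first bounds polynomial in both $d$ and
$1/\eps$ for computing viscosity solutions beyond caustics from black-box
nonconvex data. They are complexity results: the exponents we obtain are large,
and we make no claim about practical performance.

Several ingredients are borrowed. The sampling step is a form of population
Monte Carlo \cite{CGMR} with priority sampling \cite{DLT}. For $H=H(p)$ the
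fixed point map is that of \cite{PO}, and applying it to samples resembles the
regression adjustment of \cite{BZB}. Semi-superharmonicity is a classical
hypothesis for \eqref{HJ} \cite{Li,CGM}. Lemma~\ref{lem:mass} adapts the
integral maximum principle for the heat equation \cite{Gr}, and can be read as
a dimension-free relative of the $L^1$ viscosity estimate of \cite{LT}.
Lemma~\ref{lem:local} uses an entropy argument in the spirit of \cite{BD,El}.
Trace norm bounds on Hessians give dimension-free rates in zeroth-order
optimization, for convex quadratics \cite{YYFL} and for stationary points or
under a Polyak--{\L}ojasiewicz condition \cite{Ak}. An estimate of the type
\eqref{gradinc} below appears in \cite{Ak}. The lower bounds use hidden bumps,
as in \cite{NY}.

\section{Adaptive density coupling strategy}\label{sec:2}

This section defines one step of the scheme and two weights that can be used in
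it. The lemmas are proved in the appendices. We write $\gamma_s$ for the
density of $\mathcal N(0,s\,\Id)$ in any dimension, $\|\cdot\|$ for the
operator norm, and $\|\cdot\|_1$ for the trace norm (the sum of the singular
values).

\subsection{The coupling step}

Let $G:\R^n\to\R^n$ and $w:\R^n\to(0,\infty)$ be continuous.

\begin{definition}[Coupling step]
The input is a finite list $\cC$ of points of $\R^n$, with repetitions allowed.
The parameters are a variance $s>0$, a sample size $N>0$, a threshold
$\tau\in(0,\infty]$ and a cap $K\in\mathbb N\cup\{\infty\}$.
\begin{enumerate}
\item For each $m\in\cC$, independently draw a Poisson$(N)$ number of samples
from $\mathcal N(m,s\,\Id)$. Put $q=N\sum_{m\in\cC}\gamma_s(\cdot-m)$.
\item Give each sample $z$ the key $U_z\,q(z)/w(z)$, where the $U_z$ are
independent and uniform on $[0,1]$.
\item Among the samples with key at most $\tau$, retain the $K$ with the
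smallest keys, or all of them if there are fewer. Return the list of their
images $G(z)$.
\end{enumerate}
\end{definition}

When $\tau=\infty$, the weight $w$ is needed only up to a constant factor.

\begin{lemma}\label{lem:step}
Let $0<\tau_0<\infty$.
\begin{enumerate}
\item[(i)] The expected number of samples with key at most $\tau_0$ is at most
$\tau_0\int w$.
\item[(ii)] Suppose that $I\ge1$ entries $m$ of $\cC$ satisfy $|m-y|^2\le As$.
Let $E$ be a Borel set with $\int_E\gamma_s(z-y)\,dz\ge\alpha$ on which
$w\ge\beta\gamma_s(\cdot-y)$. Then the number of samples in $E$ with key at
most $\tau_0$ is Poisson distributed, with mean at least
\[
\frac\alpha2\min\Big\{\frac\alpha2\,INe^{-A},\ \beta\tau_0\Big\}.
\]
\end{enumerate}
\end{lemma}

A useful weight must therefore have bounded mass, and must dominate a multiple
of the Gaussian centered at the fixed point $y$ on a set that $G$ maps close
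to $y$.

\subsection{A weight from the variational problem}\label{sec:var}

\begin{assumption}\label{A1}
$H(x,p)=\frac12|p|^2+V(x)$. The functions $g,V\in C^2(\R^d)$ have bounded first
and second derivatives, and for some $L>0$ and $\Lambda_g,\Lambda_V\ge0$,
\[
\sup|\nabla g|+T\sup|\nabla V|\le L,\qquad
\Delta g\le\Lambda_g,\qquad-\Delta V\le\Lambda_V .
\]
We put $\Lambda=T\Lambda_g+\frac12T^2\Lambda_V$ and $R=L\sqrt T$.
\end{assumption}

The boundedness of the second derivatives only justifies computations and
enters no estimate. The number $\Lambda$ has a meaning for the coupled system
of \cite{CLZ}. A smooth solution satisfies
$\Delta u\le\Lambda_g+t\Lambda_V$, so along characteristics the coupled
density stays above $e^{-\Lambda}$ times its initial value. Compression, which
is what creates caustics, is not restricted.

\begin{assumption}\label{A2}
The law $\nu$ of the target point and the number $\Gamma$ are given by one of
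the following.
\begin{enumerate}
\item[(a)] $g$ and $V$ are periodic with respect to a lattice, $\nu$ is uniform
on a period cell, and $\Gamma=0$.
\item[(b)] $\nu$ is a probability density on $\R^d$, $\log\nu$ is
$\ell$-Lipschitz, and $\Gamma=\ell LT$.
\item[(c)] $\nu=\mathcal N(0,\sigma^2\Id)$, the data satisfy
$x\cdot\nabla g\ge-c_0$ and $Tx\cdot\nabla V\le c_0$, and
$\Gamma=T(2c_0+R^2)/\sigma^2$.
\end{enumerate}
\end{assumption}

The conditions on $g$ pass from functions $g_j$ to the soft minimum
$-\lambda^{-1}\log\sum_je^{-\lambda g_j}$ with the same constants, for any
$\lambda>0$ and any finite number of terms. So $g$ may depend on all variables
and have arbitrarily many wells, and caustics may form arbitrarily early. On
the other hand, $g=\sum_{i\le d}\cos x_i$ has $\Lambda_g=d$.

The viscosity solution is given by
\[
u(x,T)=\min_{\xi(T)=x}\Big\{g(\xi(0))
+\int_0^T\big(\tfrac12|\dot\xi|^2-V(\xi)\big)\,dt\Big\},
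\]
and minimizers satisfy $\dot\xi(0)=\nabla g(\xi(0))$ and
$\ddot\xi=-\nabla V(\xi)$; see \cite[Chapter 6]{CS}. Let $h=T/M$ and $n=dM$.
For $z=(z_1,\dots,z_M)\in\R^n$ put $x_i=x-\sqrt h\sum_{j>i}z_j$ and
\[
\Psi_x(z)=g(x_0)-h\sum_{i=1}^MV(x_i),\qquad
f_x(z)=\tfrac12|z|^2+\Psi_x(z),\qquad u^h(x)=\min f_x .
\]
We have
$\nabla_{z_j}\Psi_x=-\sqrt h\,\big(\nabla g(x_0)-h\sum_{1\le i<j}\nabla V(x_i)\big)$
and $\Delta\Psi_x=T\Delta g(x_0)-h^2\sum_{i}(M-i)\Delta V(x_i)$. Hence
\begin{equation}\label{Psi}
|\nabla_{z_j}\Psi_x|\le\sqrt h\,L,\qquad|\nabla\Psi_x|\le R,\qquad
\Delta\Psi_x\le\Lambda .
\end{equation}
Critical points of $f_x$ are the fixed points of $G=-\nabla\Psi_x$. They
correspond to the symplectic Euler characteristics that end at $x$.

Both a continuous minimizer and the polygon of a discrete minimizer have speed
at most $L$. Along such a path the rectangle rule for $\int V$ has error at
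most $L^2h/2$. Replacing a path by the polygon through its nodes does not
increase the kinetic energy. Therefore
\begin{equation}\label{disc}
|u^h(x)-u(x,T)|\le\frac{R^2}{2M},
\end{equation}
and the error is zero if $V=0$. We use the Gibbs weight
\begin{equation}\label{gibbs}
w_s(z)=(2\pi s)^{-n/2}\exp\Big(-\frac{f_x(z)-u^h(x)}{s}\Big),\qquad
Z_s(x)=\int_{\R^n}w_s(z)\,dz .
\end{equation}
At a caustic $Z_s(x)$ can blow up as $s\to0$. On average it cannot.

\begin{lemma}\label{lem:mass}
Under Assumptions \ref{A1} and \ref{A2}, if $s>0$ and $s\Lambda\le R^2$, then
$\int Z_s^2\,d\nu\le e^\Gamma$.
\end{lemma}

The next lemma takes the place of a contraction property.

\begin{lemma}\label{lem:local}
Let Assumption \ref{A1} hold and let $y$ be a global minimizer of $f_x$. Let
$a>0$ and $D>0$ satisfy $D\ge\log Z_a(x)+\Lambda/2$. Then for at least half of
the $s\in[a/2,a]$, in Lebesgue measure, the set
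\[
E_s=\big\{z:\ |G(z)-y|^2\le24Da,\quad
w_s(z)\ge e^{-\Lambda/2-2}\gamma_s(z-y)\big\}
\]
satisfies $\int_{E_s}\gamma_s(z-y)\,dz\ge\frac14e^{-2D}$.
\end{lemma}

\subsection{A weight from the Hamiltonian dynamics}\label{sec:ham}

We now consider general Hamiltonians. Here $\nabla H$ is the gradient in
$(x,p)$, and $\partial_x\nabla H$ is its $2d\times d$ Jacobian in $x$.

\begin{assumption}\label{A3}
$H$ and $g$ are $C^2$. The quantities $|\nabla g|$, $|\nabla H(x,0)|$,
$\|\nabla^2g\|$ and $\|\nabla^2H\|$ are at most $\kappa$. For some $r\ge1$,
\[
\|\nabla^2g\|_1\le r,\qquad\|\partial_x\nabla H\|_1\le r
\qquad\text{at every point.}
\]
\end{assumption}

No convexity is assumed, and there is no trace condition on $\partial_p^2H$.
One can always take $r=\max\{1,\kappa d\}$, so $r$ acts as an effective
dimension. The active directions may vary from point to point.

Let $(X_t(y),P_t(y))$ solve $\dot X=\partial_pH$, $\dot P=-\partial_xH$ with
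initial value $(y,\nabla g(y))$. Since $|\nabla H|\le\kappa(1+|p|)$,
Gr\"onwall's inequality gives
\[
|P_t|\le L_0:=(1+\kappa)e^{\kappa T},\qquad
|X_T(y)-y|\le R_0:=1+\kappa TL_0 .
\]
We call $y$ a \emph{foot} of $x$ if $X_T(y)=x$. Take $n=d$ and
\begin{equation}\label{shoot}
G(z)=z+x-X_T(z),\qquad w_s(z)=\gamma_s(X_T(z)-x).
\end{equation}
The feet of $x$ are the fixed points of $G$. Moreover
$\int w_s=(\gamma_s*\rho_T)(x)$, where $\rho_T$ is the image of Lebesgue
measure under $X_T$. This is the coupled density of \cite{CLZ} for
$\rho_0\equiv1$.

\begin{lemma}\label{lem:flow}
Under Assumption \ref{A3} there is $b=C(\kappa,T)\,r$ such that, for every $x$,
every foot $y$ of $x$ and every $s>0$, the set
\[
E=\big\{z:\ |G(z)-y|^2\le bs,\quad w_s(z)\ge e^{-b}\gamma_s(z-y)\big\}
\]
satisfies $\int_E\gamma_s(z-y)\,dz\ge\frac12$.
\end{lemma}

\section{Computing the solution beyond caustics via adaptive coupling}

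\subsection{Algorithms}

The first algorithm computes the viscosity solution in the setting of
section~\ref{sec:var}.

\begin{algo}\label{alg1}
Given $x$, $0<\eps\le R^2$ and $0<\delta\le\frac12$, take
$M=\lceil R^2/\eps\rceil$, or $M=1$ if $V=0$. Put
\begin{gather*}
J=\lceil2\log_2(4R^2/\eps)\rceil,\qquad
\Theta=Je^{\Lambda+\Gamma}/\delta,\qquad
D=\tfrac12\log(2\Theta),\qquad a_j=\frac{R^22^{-j}}{24D},\\
N=64e^{100D},\qquad K=\lceil128e^{3D+2}\rceil,\qquad\tau=\infty,\qquad
I=\lceil8\log(J/\delta)\rceil .
\end{gather*}
\begin{enumerate}
\item Start from $\cC_0=\{0\}\subset\R^{dM}$.
\item For $j=1,\dots,J$, apply $I$ independent coupling steps to $\cC_{j-1}$.
Each draws its own $s$ uniformly from $[a_j/2,a_j]$ and uses $G=-\nabla\Psi_x$
and $w=e^{-f_x/s}$. Concatenate the outputs to form $\cC_j$.
\item Return $\widehat u(x)=\min\{f_x(m):m\in\cC_J\cup\{0\}\}$.
\end{enumerate}
\end{algo}

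The second algorithm works in the setting of section~\ref{sec:ham}. Like the
scheme of \cite{CLZ}, it only integrates characteristics forward in time.

\begin{algo}\label{alg2}
Given $x$ and $\eps,\delta\in(0,\frac12]$, put
\begin{gather*}
J=\lceil2\log_2(R_0/\eps)\rceil,\qquad s_j=R_0^22^{-j}/b,\qquad
I=\big\lceil C_*r\log\tfrac1{\eps\delta}\big\rceil,\\
N=32e^{2b},\qquad\tau=8Ie^b,\qquad K=\infty,
\end{gather*}
where $C_*=C_*(\kappa,T)$ is sufficiently large.
\begin{enumerate}
\item Let $\cC_0$ consist of $I$ copies of $x$.
\item For $j=1,\dots,J$, obtain $\cC_j$ from $\cC_{j-1}$ by one coupling step
with $s=s_j$ and with the map and weight \eqref{shoot}.
\item Return the characteristics starting from the points of $\cC_J$.
\end{enumerate}
\end{algo}

\subsection{Bounds on the error and the cost}

An operation means an arithmetic operation, a comparison, an elementary
function, or the draw of a scalar random variable. One evaluation of
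$(\Psi_x,\nabla\Psi_x)$ uses one evaluation of $(g,\nabla g)$ and $M$
evaluations of $(V,\nabla V)$.

\begin{theorem}[Dimension-free computation of the viscosity solution]
\label{thm:main}
Let Assumptions \ref{A1} and \ref{A2} hold. There is a set $\Omega$ with
$\nu(\Omega)\ge1-\delta$ such that the output of Algorithm~\ref{alg1} satisfies
\[
\PP\big(|\widehat u(x)-u(x,T)|\le\eps\big)\ge1-\delta
\qquad\text{for every }x\in\Omega .
\]
For every $x$, the algorithm uses in expectation at most $C\Theta^{53}$
evaluations of $(\Psi_x,\nabla\Psi_x)$ and $CdM\Theta^{55}$ further operations.
Here $C$ is an absolute constant and
$\Theta=e^{\Lambda+\Gamma}\delta^{-1}\lceil2\log_2(4TL^2/\eps)\rceil$.
\end{theorem}

\begin{proof}
Put $Y=(2Je^\Gamma/\delta)^{1/2}$, so that $D=\log Y+\Lambda/2$. Let $\Omega$
be the set of $x$ for which
\[
\sum_{j=1}^J\Big(Z_{a_j}(x)^2+\frac2{a_j}\int_{a_j/2}^{a_j}Z_s(x)^2\,ds\Big)
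\le Y^2 .
\]
Since $a_1\Lambda\le R^2$, Lemma~\ref{lem:mass} bounds the $\nu$-mean of the
left side by $2Je^\Gamma$. Markov's inequality gives $\nu(\Omega)\ge1-\delta$.

Fix $x\in\Omega$ and a global minimizer $y$ of $f_x$. Call $\cC_j$ \emph{good}
if it has an entry $m$ with $|m-y|^2\le R^22^{-j}$. The list $\cC_0$ is good
because $|y|=|G(y)|\le R$. Condition on a good list $\cC_{j-1}$, and consider
one of the $I$ steps at level $j$. As $\tau=\infty$, we may analyze it with the
normalized weight \eqref{gibbs}.

Since $Z_{a_j}(x)\le Y$, Lemma~\ref{lem:local} applies with $a=a_j$. Also,
$Z_s(x)>2Y$ for at most a quarter of the $s\in[a_j/2,a_j]$. So with probability
at least $1/4$, the chosen $s$ satisfies both $Z_s(x)\le2Y$ and the conclusion
of Lemma~\ref{lem:local}. Fix such an $s$. We have
$R^22^{1-j}=48Da_j\le96Ds$. Apply Lemma~\ref{lem:step} with one entry of
$\cC_{j-1}$, with $E=E_s$, and with
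\[
A=96D,\qquad\alpha=\tfrac14e^{-2D},\qquad\beta=e^{-\Lambda/2-2},\qquad
\tau_0=\frac{2}{\alpha\beta}.
\]
By part (ii), the number of samples in $E_s$ with key at most $\tau_0$ is
Poisson with mean at least $1$. It vanishes with probability at most $1/e$. By
part (i), the total number of samples with key at most $\tau_0$ has mean at
most $2Y\tau_0=16e^{3D+2}\le K/8$. It exceeds $K$ with probability at most
$1/8$, and otherwise all these samples are retained. Thus, with probability at
least $1-1/e-1/8>1/2$, some $z\in E_s$ is retained. For this $z$,
\[
|G(z)-y|^2\le24Da_j=R^22^{-j}.
\]

Each step therefore makes $\cC_j$ good with probability at least $1/8$. All $I$
steps fail with probability at most $e^{-I/8}\le\delta/J$. Hence $\cC_J$ is
good with probability at least $1-\delta$. By \eqref{Psi}, the point $y$ and
all entries of $\cC_J$ lie in the ball $|z|\le R$, on which $f_x$ is
$2R$-Lipschitz. If $\cC_J$ is good, then
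\[
0\le\widehat u(x)-u^h(x)\le2R^22^{-J/2}\le\eps/2 ,
\]
and \eqref{disc} gives the error bound.

Every list has at most $IK$ entries. The expected number of evaluations is thus
at most $JI^2NK+IK$. Since $NK\le C\Theta^{103/2}$ and
$JI^2\le C\Theta^{3/2}$, this is at most $C\Theta^{53}$. Generating a sample,
computing its key and comparing it with those retained takes $O(dMIK)$
operations, and $IK\le C\Theta^2$.
\end{proof}

The algorithm supplies training labels for which the least squares loss
measures the distance to the viscosity solution.

\begin{corollary}
In Theorem~\ref{thm:main} take $\delta=\eps^2/(2R^4)$ and draw $x\sim\nu$. Then
$\E|\widehat u(x)-u(x,T)|^2\le2\eps^2$, at an expected cost of
$d\cdot\mathrm{poly}(e^{\Lambda+\Gamma}TL^2/\eps)$, where the polynomial is
universal. Consequently, for every $\psi\in L^2(\nu)$,
\[
\Big|\big(\E|\psi(x)-\widehat u(x)|^2\big)^{1/2}
-\|\psi-u(\cdot,T)\|_{L^2(\nu)}\Big|\le\sqrt2\,\eps .
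\]
\end{corollary}

\begin{proof}
We always have
$0\le\widehat u-u^h\le f_x(0)-f_x(y)\le R|y|-|y|^2/2\le R^2/2$. So the error
never exceeds $R^2$, and it exceeds $\eps$ with probability at most $2\delta$.
The last claim is the triangle inequality.
\end{proof}

For the second algorithm, let
$S(y)=g(y)+\int_0^T(p\cdot\partial_pH-H)(X_t(y),P_t(y))\,dt$ be the action
along a characteristic. We measure the cost by the number of characteristics,
each integrated exactly.

\begin{theorem}[All branches at every point]\label{thm:all}
Let Assumption \ref{A3} hold, and let $C$ denote constants depending only on
$\kappa$ and $T$. For every $x\in\R^d$, Algorithm~\ref{alg2} has the following
properties.
\begin{enumerate}
\item[(i)] With probability at least $1-\delta$, every foot of $x$ lies within
$4\eps$ of $\cC_J$.
\item[(ii)] The expected cost is at most $\eps^{-Cr}\log(1/\delta)$, and also
at most
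\begin{equation}\label{cost}
e^{Cr}\log\frac1{\eps\delta}\,
\Big(1+\sum_{j=1}^J(\gamma_{s_j}*\rho_T)(x)\Big).
\end{equation}
If $g$ and $H$ are periodic in $x$, the average of \eqref{cost} over a period
cell is at most $e^{Cr}\log\frac1\eps\log\frac1{\eps\delta}$. Without
periodicity, the same bound multiplied by $e^{\ell R_0}$ holds for the average
over any probability density $\nu$ with $\ell$-Lipschitz logarithm.
\item[(iii)] Suppose also that $H$ is uniformly convex in $p$ and $H(\cdot,0)$
is bounded. On the event in (i),
\[
0\le\min_{m\in\cC_J}\big\{S(m)+L_0|X_T(m)-x|\big\}-u(x,T)\le C\eps .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
At first let $I\ge1$ be arbitrary, with $\tau=8Ie^b$. By construction and by
Lemma~\ref{lem:step}(i),
\begin{equation}\label{size}
\E|\cC_j|\le\min\big\{IN^j,\ \tau\,(\gamma_{s_j}*\rho_T)(x)\big\},
\qquad1\le j\le J .
\end{equation}
Fix a foot $y$. Call $\cC_j$ good if at least $I$ of its entries satisfy
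$|m-y|^2\le R_0^22^{-j}$. The list $\cC_0$ is good. If $\cC_{j-1}$ is good,
apply Lemma~\ref{lem:step}(ii) to the set of Lemma~\ref{lem:flow}, with $A=2b$,
$\alpha=1/2$, $\beta=e^{-b}$ and $\tau_0=\tau$. The number $\Pi$ of retained
samples in $E$ is Poisson with mean at least $2I$. Each of them produces an
entry at squared distance at most $bs_j=R_0^22^{-j}$ from $y$. Moreover
\[
\PP(\Pi<I)\le2^I\,\E2^{-\Pi}\le(2/e)^I\le e^{-I/4}.
\]
It follows that
\begin{equation}\label{miss}
\PP\big(\operatorname{dist}(y,\cC_J)>\eps\big)\le Je^{-I/4}.
\end{equation}

Let $\mathcal Y$ be a maximal $3\eps$-separated set of feet. It is finite,
since all feet lie within $R_0$ of $x$. With $I=I_0:=\lceil4\log(2J)\rceil$,
estimate \eqref{miss} gives $\E|\cC_J|\ge|\mathcal Y|/2$. Then \eqref{size}
yields the deterministic bound $|\mathcal Y|\le2I_0N^J\le\eps^{-Cr}$. For the
value of $I$ in the algorithm, with $C_*$ large, we get
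$|\mathcal Y|Je^{-I/4}\le\delta$. A union bound over $\mathcal Y$ proves (i).

The expected cost is at most $N\sum_{j=0}^J\E|\cC_j|$, so \eqref{size} gives
both pointwise bounds in (ii). In the periodic case $X_T$ commutes with lattice
translations, and hence $\gamma_s*\rho_T$ has mean $1$. If $\log\nu$ is
$\ell$-Lipschitz, so is $\log(\gamma_s*\nu)$, and
\[
\int\gamma_s*\rho_T\,d\nu=\int(\gamma_s*\nu)(X_T(z))\,dz
\le e^{\ell R_0}\int(\gamma_s*\nu)(z)\,dz=e^{\ell R_0}.
\]

For (iii) we use the following classical facts \cite[Chapter 6]{CS}. The value
$u(x,T)$ is the minimum of $S$ over the feet of $x$. The function $u(\cdot,T)$
is locally Lipschitz, and where it is differentiable its gradient equals
$P_T(y)$ for a minimizing foot $y$. So $u(\cdot,T)$ is $L_0$-Lipschitz, and for
every $m$,
\[
u(x,T)\le u(X_T(m),T)+L_0|X_T(m)-x|\le S(m)+L_0|X_T(m)-x| .
\]
By Gr\"onwall's inequality, $S$ and $X_T$ are $C$-Lipschitz. An entry within
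$4\eps$ of a minimizing foot therefore gives the upper bound.
\end{proof}

\section{Lower bounds}

In this section $H=\frac12|p|^2$ and $T=1$, so that
$u(x,1)=\min_y\{g(y)+\frac12|x-y|^2\}$. A randomized algorithm receives $x$ and
makes adaptive queries. Each query returns the value and all derivatives of $g$
at one point, and so determines the characteristic from that point.

Let $\mathcal F_\Lambda$ be the class of smooth $20\mathbb Z^d$-periodic
functions with $|\nabla g|\le C_0$, $\|\nabla^2g\|\le C_0$ and
$\Delta g\le\Lambda$. Let $\nu$ be the uniform probability on a period cell.

\begin{theorem}[Necessity of both factors]\label{thm:lower}
There are absolute constants $C_0,c,\eps_0>0$ such that the following holds for
$\Lambda\ge1$ and $0\le\delta\le1/8$. Suppose that an algorithm makes at most
$\mathcal Q$ queries in expectation, for all $g\in\mathcal F_\Lambda$ and all
$x$. Suppose that for each $g\in\mathcal F_\Lambda$, and all $x$ outside a set
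of $\nu$-measure at most $\delta$, it computes $u(x,1)$ within $\eps_0$ with
probability at least $3/4$. Then
\[
\mathcal Q\ge c\min\big\{(e^\Lambda/\delta)^c,\ 2^d\big\}.
\]
\end{theorem}

\begin{proof}
Suppose that we have $g_0\in\mathcal F_\Lambda$, a random
$g_\omega\in\mathcal F_\Lambda$, and a fixed set $\mathcal B$ with the
following properties.
\begin{itemize}
\item $g_\omega=g_0$ outside a closed set $A_\omega$, and
$\PP(z\in A_\omega)\le2^{-k}$ for every $z$.
\item The two solutions differ by more than $2\eps_0$ on $\mathcal B$, and
$\nu(\mathcal B)$ is positive and at least $8\delta$.
\end{itemize}
Draw $x$ uniformly from $\mathcal B$, and run the algorithm on $g_0$ and
$g_\omega$ with the same random seed. Each run errs with probability at most
$1/8+1/4$. So with probability at least $1/4$ both are correct, and their
outputs differ. This forces the run on $g_0$ to query a point of $A_\omega$.
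That run is independent of $\omega$, so this has probability at most
$2^{-k}\mathcal Q$. Hence $\mathcal Q\ge2^k/4$.

The constant functions $0$ and $-1$ give the case $k=0$. For $1\le k\le d$ we
give two constructions that depend only on the first $k$ coordinates. Let
$\chi(y)=\chi_0(|y|)$, where $\chi_0$ is a fixed smooth function with values in
$[0,1]$, equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$. Then
$|\nabla\chi|$ and $\|\nabla^2\chi\|$ are bounded by absolute constants.

\emph{Dependence on $\Lambda$.} Let $\Sigma$ be a maximal $2$-separated subset
of the torus $\R^k/20\mathbb Z^k$, and let $\omega$ be uniform on the torus.
Put
\[
g_0=0,\qquad g_\omega(y)=-3\sum_{e\in\Sigma}\chi(y-e-\omega).
\]
The open unit balls centered at $\Sigma$ are disjoint, so
$\PP(z\in A_\omega)\le2^{-k}$. Every point is within distance $2$ of
$\Sigma+\omega$, so $u_\omega\le-3+2=-1$ everywhere, while $u_0=0$. We take
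$\mathcal B$ to be the whole torus. Finally $\Delta g_\omega\le C_1k$ with
$C_1$ absolute. This allows any $k\le\Lambda/C_1$.

\emph{Dependence on $\delta$.} Let $\Sigma$ now be a maximal $10$-separated
subset of the torus. Fix a smooth $\phi$ on $[0,\infty)$ with $\phi'(t)=-t$ on
$[0,2]$, $\phi'\le0$, $|\phi''|\le1$, and $\phi=0$ on $[5,\infty)$. Let
$\omega$ be uniform in the unit ball of $\R^k$, and put
\[
g_0(y)=\sum_{e\in\Sigma}\phi(|y-e|),\qquad
g_\omega(y)=g_0(y)-\eta\sum_{e\in\Sigma}\chi(y-e-\omega).
\]
Here $\eta\in(0,1)$ is an absolute constant with $\eta|\Delta\chi|\le k$. We
have $\Delta g_0\le1$ everywhere, and $\Delta g_0=-k$ within distance $2$ of
$\Sigma$, where the bumps lie. Thus $\Delta g_\omega\le1$. Again
$\PP(z\in A_\omega)\le2^{-k}$.

Since $\phi(t)+t^2/2\ge\phi(0)$ for all $t$ and $\phi\ge0$, we have
$u_0(e)=\phi(0)$ for $e\in\Sigma$. Testing with $y=e+\omega$ gives
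$u_\omega(e)\le\phi(0)-\eta$. Both solutions are $C_0$-Lipschitz, so they
differ by at least $\eta/2$ on the union $\mathcal B$ of the balls of radius
$\eta/(4C_0)$ about $\Sigma$. The balls of radius $10$ about $\Sigma$ cover the
torus. Hence $\nu(\mathcal B)\ge C_2^{-k}$ with $C_2=40C_0/\eta$. This allows
any $k$ with $C_2^{-k}\ge8\delta$.

Choose $C_0\ge1$ to bound the derivatives in both constructions, put
$\eps_0=\eta/5$, and take the largest $k\le d$ that either construction allows.
\end{proof}

\begin{remark}[Sharpness of Theorem~\ref{thm:all}]
The first construction has $\|\nabla^2g_\omega\|_1\le C_0k$, and $\mathcal B$
is the whole torus. So the average cost in Theorem~\ref{thm:all} must be
exponential in $r$.

Also, the trace norm cannot be replaced by a Schatten $p$-norm with $p>1$. Let
$\varrho=d^{1/p}$, and let $\omega$ be uniform in the ball of radius
$\varrho+2$ about $0$ in $\R^d$. Compare $g_0=0$ with
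$g_\omega(y)=-3\chi_0((|y-\omega|-\varrho)_+)$. The Hessian of $g_\omega$ has
one eigenvalue of size $O(1)$ and $d-1$ of size $O(1/\varrho)$, so its Schatten
$p$-norm is $O(1)$. We have $u_\omega(0)\le-1$ and
\[
\PP(z\in A_\omega)\le\Big(\frac{\varrho+1}{\varrho+2}\Big)^d
\le\exp\big(-d^{1-1/p}/3\big).
\]
By the argument above, computing $u(0,1)$ within $\eps_0$ with probability
$3/4$ requires at least $\frac14\exp(d^{1-1/p}/3)$ queries in expectation.
\end{remark}

\section{Conclusion}

When the coupling density is adapted to the target point, sampling recovers the
viscosity solution beyond caustics. For $H=\frac12|p|^2+V$, the exponent of the
cost is a bound on the logarithmic expansion of the coupled density rather than
the dimension. The resulting dependence on $e^\Lambda/\delta$ is optimal up to
the degree of the polynomial. Several questions remain.
\begin{itemize}
\item What is the optimal power of $e^\Lambda/\delta$? We have not tried to
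reduce the exponent $53$.
\item Does a one-sided condition suffice for general convex Hamiltonians?
\item For nonconvex $H$, Theorem~\ref{thm:all} computes the multivalued
solution, but the viscosity solution need not be one of its branches. Can it be
computed at a dimension-free cost?
\end{itemize}

\appendix

\section{Proof of Lemma \ref{lem:step}}

The samples form a Poisson process with intensity $q$. By independent thinning,
those with key at most $\tau_0$ form a Poisson process with intensity
$\min\{q,\tau_0w\}$. This proves (i).

For (ii), let $m_1,\dots,m_I$ be the given entries and put
$\lambda(z)=I^{-1}\sum_i\gamma_s(z-m_i)/\gamma_s(z-y)$. By convexity of
$t\mapsto1/t$,
\[
\int\frac{\gamma_s(z-y)}{\lambda(z)}\,dz
\le\frac1I\sum_i\int\frac{\gamma_s(z-y)^2}{\gamma_s(z-m_i)}\,dz
=\frac1I\sum_ie^{|m_i-y|^2/s}\le e^A .
\]
So the set $\{\lambda<\alpha e^{-A}/2\}$ has mass at most $\alpha/2$ under
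$\gamma_s(\cdot-y)$. The rest of $E$ has mass at least $\alpha/2$, and there
\[
\min\{q,\tau_0w\}\ge
\min\Big\{\frac\alpha2INe^{-A},\ \beta\tau_0\Big\}\,\gamma_s(\cdot-y).
\]
Integration gives the claim. \qed

\section{Proof of Lemma \ref{lem:mass}}

Define $\bar u$ and $v$ on $\R^d\times[0,T]$ as follows. Both equal $g$ at
$t=0$. On each interval $((i-1)h,ih)$ they evolve by
\[
\partial_t\bar u+\tfrac12|\nabla\bar u|^2=0,\qquad
\partial_tv+\tfrac12|\nabla v|^2=\tfrac s2\Delta v ,
\]
using the Hopf--Lax and Cole--Hopf formulas respectively. At each time $ih$,
$1\le i\le M$, we subtract $hV$ from both. Composing these formulas gives
\[
\bar u(x,T)=u^h(x),\qquad
e^{-v(x,T)/s}=\int\gamma_s(z)e^{-\Psi_x(z)/s}\,dz .
\]
Thus $\rho=e^{2(\bar u-v)/s}$ satisfies $\rho(\cdot,0)=1$ and
$\rho(\cdot,T)=Z_s^2$, and it does not jump at the times $ih$.

Consider one interval. Let $v_0$ be the value of $v$ at its start, and let
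$t'$ be the time elapsed. Write $\langle\cdot\rangle$ for the average in $y$
with weight proportional to $e^{-v_0(y)/s}\gamma_{st'}(x-y)$. Then
\begin{equation}\label{CH}
\nabla v=\langle\nabla v_0\rangle,\qquad
\nabla^2v=\langle\nabla^2v_0\rangle-s^{-1}\operatorname{Cov}(\nabla v_0).
\end{equation}
By induction, $|\nabla v|\le L$, the Hessian of $v$ is bounded, and
$\Delta v\le\Lambda_g+(i-1)h\Lambda_V$ on the $i$th interval. On each interval
$\bar u$ is Lipschitz in $(x,t)$ and solves its equation almost everywhere.
Hence $\rho$ is bounded and Lipschitz. Almost everywhere,
\[
\partial_t\rho=\frac\rho s\big(|\nabla v|^2-|\nabla\bar u|^2\big)-\rho\Delta v,
\qquad
\nabla\cdot(\rho\nabla v)
=\rho\Delta v+\frac{2\rho}s(\nabla\bar u-\nabla v)\cdot\nabla v .
\]
Adding these identities gives a continuity equation with a sink:
\[
\partial_t\rho+\nabla\cdot(\rho\nabla v)
=-\frac\rho s\,|\nabla\bar u-\nabla v|^2\le0 .
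\]
Integrating by parts, on the torus in case (a), we get for almost every $t$
\begin{equation}\label{gron}
\frac d{dt}\int\rho\,d\nu\le\int\rho\,\nabla v\cdot\nabla\log\nu\,d\nu .
\end{equation}
The right side is zero in case (a), and at most $\ell L\int\rho\,d\nu$ in case
(b).

In case (c), Gaussian integration by parts gives
\[
\langle(y-x)\cdot\nabla v_0\rangle
=st'\langle\Delta v_0\rangle-t'\langle|\nabla v_0|^2\rangle .
\]
With \eqref{CH}, this shows that on the $i$th interval
\[
x\cdot\nabla v\ge\inf_y\,y\cdot\nabla v_0(y)
-sh\big(\Lambda_g+(i-1)h\Lambda_V\big).
\]
Each subtraction of $hV$ lowers $x\cdot\nabla v$ by at most $hc_0/T$. Summing
over the intervals, $x\cdot\nabla v\ge-2c_0-s\Lambda\ge-2c_0-R^2$. Since
$\nabla\log\nu=-x/\sigma^2$, the right side of \eqref{gron} is at most
$(\Gamma/T)\int\rho\,d\nu$. In all three cases Gr\"onwall's inequality
finishes the proof. \qed

\section{Proof of Lemma \ref{lem:local}}

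Write $z=y+\sqrt a\,\zeta$ and $s=\theta a$, and put
\[
\varphi(\zeta)=a^{-1}\big(\Psi_x(z)-\Psi_x(y)+y\cdot(z-y)\big).
\]
Then $\varphi(0)=0$, $\nabla\varphi$ is bounded, and $\Delta\varphi\le\Lambda$.
Since $f_x(z)-u^h(x)=\frac12|z-y|^2+a\varphi(\zeta)$, we have
\begin{equation}\label{dict}
G(z)-y=-\sqrt a\,\nabla\varphi(\zeta),\qquad
w_s(z)=\gamma_s(z-y)\,e^{-\varphi(\zeta)/\theta}.
\end{equation}

Let $B$ be a standard Brownian motion in $\R^n$ under $\PP$, and define
\[
\frac{d\QQ}{d\PP}=\exp\Big(-\int_0^1\nabla\varphi(B_t)\cdot dB_t
-\frac12\int_0^1|\nabla\varphi(B_t)|^2dt\Big).
\]
By Girsanov's theorem, $W_t=B_t+\int_0^t\nabla\varphi(B_{t'})\,dt'$ is a
Brownian motion under $\QQ$. By \eqref{dict} and It\^o's formula,
\[
Z_a(x)=\E_\PP e^{-\varphi(B_1)}
=\E_\QQ\exp\Big(\frac12\int_0^1
\big(|\nabla\varphi|^2-\Delta\varphi\big)(B_t)\,dt\Big).
\]
Jensen's inequality now bounds the relative entropy:
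\begin{equation}\label{KL}
\mathrm{KL}(\QQ\,|\,\PP)=\frac12\int_0^1\E_\QQ|\nabla\varphi(B_t)|^2dt
\le\log Z_a(x)+\frac\Lambda2\le D .
\end{equation}
The set of $\theta$ with $\E_\QQ|\nabla\varphi(B_\theta)|^2>8D$ therefore has
measure at most $1/4$. Fix $\theta\in[1/2,1]$ outside this set. By Markov's
inequality, $\QQ(|\nabla\varphi(B_\theta)|^2>24D)\le1/3$.

It\^o's formula also gives
\[
2\varphi(B_\theta)-\Lambda\theta\le
2\int_0^\theta\nabla\varphi(B_t)\cdot dW_t
-2\int_0^\theta|\nabla\varphi(B_t)|^2dt .
\]
The exponential of the right side has mean $1$ under $\QQ$. Hence
$\QQ(\varphi(B_\theta)>\Lambda\theta/2+1)\le e^{-2}$. Since $1/3+e^{-2}<1/2$,
the event
\[
\mathcal A=\big\{|\nabla\varphi(B_\theta)|^2\le24D,\quad
\varphi(B_\theta)/\theta\le\Lambda/2+2\big\}
\]
satisfies $\QQ(\mathcal A)\ge1/2$. Restricting both measures to the partition
$\{\mathcal A,\mathcal A^c\}$ does not increase the relative entropy, so
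\[
\QQ(\mathcal A)\log\frac1{\PP(\mathcal A)}\le\mathrm{KL}(\QQ\,|\,\PP)+\log2 .
\]
By \eqref{KL}, $\PP(\mathcal A)\ge\frac14e^{-2D}$. By \eqref{dict},
$\PP(\mathcal A)=\int_{E_s}\gamma_s(z-y)\,dz$. \qed

\section{Proof of Lemma \ref{lem:flow}}

Let $\xi\sim\mathcal N(0,s\,\Id)$ in $\R^d$. We first show that for every
$(x',p)$,
\begin{equation}\label{gradinc}
\E|\nabla H(x'+\xi,p)-\nabla H(x',p)|^2\le5\kappa rs .
\end{equation}
Put $\Upsilon(x',p)=\E H(x'+\xi,p)-H(x',p)$. Since $|\Delta_xH|\le r$, we have
$|\Upsilon|\le rs/2$. Also $\|\nabla^2\Upsilon\|\le2\kappa$. A gradient step
with step size $1/(2\kappa)$ lowers $\Upsilon$ by at least
$|\nabla\Upsilon|^2/(4\kappa)$, so $|\nabla\Upsilon|^2\le4\kappa rs$. This
bounds the squared mean of the increment in \eqref{gradinc}. By the Gaussian
Poincar\'e inequality, its variance is at most
$s\sup\|\partial_x\nabla H\|_{\mathrm F}^2\le\kappa rs$, where
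$\|\cdot\|_{\mathrm F}$ is the Frobenius norm. This proves \eqref{gradinc}. The
same argument applies to $\nabla g$.

Write $\zeta_t=(X_t,P_t)$ and $\omega_t=\zeta_t(y+\xi)-\zeta_t(y)-(\xi,0)$.
Then $\omega_0=(0,\nabla g(y+\xi)-\nabla g(y))$ and
\[
|\dot\omega_t|\le\kappa|\omega_t|
+\big|\nabla H(\zeta_t(y)+(\xi,0))-\nabla H(\zeta_t(y))\big| .
\]
The point $\zeta_t(y)$ is deterministic, so \eqref{gradinc} applies to the last
term. Let $F(\xi)=X_T(y+\xi)-X_T(y)-\xi$, the first component of $\omega_T$.
The inequalities of Gr\"onwall and Minkowski give
\[
(\E|F|^2)^{1/2}\le e^{\kappa T}(1+T)\sqrt{5\kappa rs}.
\]

Next let $\mathcal M_t$ be the Jacobian of $\omega_t$ in $\xi$. With
$\mathbb J$ the standard symplectic matrix,
\[
\dot{\mathcal M}_t=\mathbb J\,\nabla^2H\,\mathcal M_t
+\mathbb J\,\partial_x\nabla H,\qquad\|\mathcal M_0\|_1\le r .
\]
Hence $\|\nabla F\|_1\le e^{\kappa T}(1+T)r$ everywhere. Two Gaussian
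integrations by parts give the identity
\[
\E\big(\xi\cdot F-s\operatorname{div}F\big)^2
=s\,\E|F|^2+s^2\,\E\operatorname{tr}\big((\nabla F)^2\big),
\]
which extends to Lipschitz $C^1$ fields by mollification. Therefore
$\E|F|^2\le C_1rs$ and $\E|\xi\cdot F|\le C_1rs$ for some $C_1=C_1(\kappa,T)$.
By Markov's inequality, with probability at least $1/2$, both $|F|^2$ and
$|\xi\cdot F|$ are at most $4C_1rs$.

For $z=y+\xi$ we have $X_T(z)-x=\xi+F$. Consequently
\[
G(z)-y=-F,\qquad
\frac{w_s(z)}{\gamma_s(z-y)}
=\exp\Big(-\frac{\xi\cdot F}s-\frac{|F|^2}{2s}\Big).
\]
The lemma follows with $b=6C_1r$. \qed

\end{document}
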